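# An Elephant's Memory: Dynamic Assortment Planning When Winning Products Return

Claude

*Autonomous unpublished manuscript*

***Problem definition.*** A retailer displays up to $K$ of $N$ products to each of $T$ customers, and preferences change at unknown times. The standard guarantees charge for a search of the whole catalog after every change, even when the same few products keep returning to the top. We ask how much of this cost memory can remove.

***Methodology and results.*** We study multinomial logit preferences that are fixed in advance, are constant on each of $L$ unknown intervals, and have attraction parameters at most $B/K$. The benchmark is a clairvoyant retailer restricted to the best *core* of $m\ge K$ products. Given $m$ and $L$, our policy has regret of order $\sqrt{mT(L+N/K)}$, up to a factor polynomial in $B$ and $\log(NT)$. For bounded $B$ and $4K\le m\le\min\{N,KL\}$, this rate is optimal up to logarithmic factors whenever it is below $T$. We obtain a parallel result for gradual drift. The case $K=1$ closes an open gap for non-stationary bandits with a small set of optimal arms.

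***Managerial implications.*** In this model, catalog size and the number of changes contribute additively, not multiplicatively. A retailer should keep refreshing its demand estimates, but should remember which products have earned a place on the shelf.

## 1 Introduction

Boots give way to sandals, and sandals give way to boots. In many categories demand never settles, yet most of the catalog is never worth displaying. The retailer does not know which products matter, nor when each of them will matter again.

Clemente, Prokopyev and Sauré describe assortment planning under evolving preferences as a trade-off between remembering and forgetting. Their retailer chooses a risk profile, that is, a class of dynamics to hedge against. It then discards its data on a schedule or after detecting a change. Their case study of seasonal footwear suggests a further question. When a season ends, should the retailer lose the identity of the winning products together with its estimates of their demand?

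A complete restart is expensive. With $L$ stationary intervals, the optimal worst-case regret under multinomial logit (MNL) choice is $\sqrt{NLT}$ up to logarithmic factors (Foussoul et al. 2023). This is the cost of learning the entire catalog $L$ times. A retailer told in advance which $m$ products matter could replace $N$ by $m$.

**Objective.** We determine the cost of not being told. The difficulty is that a valuable product may be dormant whenever it is tested, while many other products look valuable once and never again.

**Model.** Preferences follow a time-varying MNL model and do not react to the retailer's decisions. Each attraction parameter is at most $B/K$, so at least a fraction $1/(1+B)$ of customers leave without buying. We compare the retailer with a clairvoyant who selects $m$ products at the outset and offers each customer the best assortment among them. If these products contain an optimal assortment for every customer, this comparison is the usual dynamic regret. The notation $\tilde{\mathcal O}$ hides factors polynomial in $B$ and $\log(NT)$.

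| Dynamics | Earlier upper bound | This paper | Section |
|---|---|---|---|
| MNL, $L$ intervals | $\sqrt{NLT}$ | $\sqrt{mT(L+N/K)}$ | 4.3 |
| MNL, path length $V$ | $(NV)^{1/3}T^{2/3}+\sqrt{NT}$ | $(mV)^{1/3}T^{2/3}+\sqrt{mNT/K}$ | 4.3 |
| $N$ arms, $L$ intervals | $m^{3/2}\sqrt{LT}+m^{4/3}(N/L)^{1/3}T$ | $\sqrt{mT(L+N)}$ | 4.4 |

Table 1: Regret in $\tilde{\mathcal O}$ notation. The first two earlier bounds are due to Foussoul et al. (2023). They hold against the unrestricted clairvoyant, need no tuning, and allow any attraction parameters up to one. The third is due to Azizi et al. (2022). Our policy is tuned to $m$ and to $L$ or $V$.

**Contributions.** First, we give a policy that achieves the rates in Table 1 without knowing the core or the change times. The guarantee holds against every core of $m$ products, whether or not it contains the optimal assortments.

Second, we prove matching lower bounds for bounded $B$. They require $m\ge4K$ and enough changes, or enough drift, for the core to be used. The match covers the dependence on $N$, $K$, $m$, $T$, and $L$ or $V$. Under the common assumption that attraction parameters are at most one, we have $B=K$, and the match holds for fixed capacity.

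Third, the case $K=1$ gives the minimax rate, up to logarithms, for piecewise-stationary bandits with a small set of comparison arms. Azizi et al. (2022) left a factor $m$ between their upper and lower bounds when changes are very frequent, and a larger gap otherwise.

**Managerial insights.** Two statements follow for bounded $B$, up to logarithmic factors. If the core is a constant multiple of the shelf size, then as many as $N/K$ changes cost no more than learning a static market. If there are more than $N/K$ changes, then being told the core does not improve the worst-case rate.

**Organization.** Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the lower bounds, the policy and its guarantees. Section 5 concludes. All proofs are in the Electronic Companion.

## 2 Literature review

**Learning assortments.** For static MNL preferences, Agrawal et al. (2019) obtain regret $\tilde{\mathcal O}(\sqrt{NT})$, and Chen and Wang (2018) prove a matching lower bound. Our Lemma 1 is their construction, which we reprove to control the size of the perturbation. We also use the threshold form of MNL revenue (Rusmevichientong et al. 2010) and the ratio estimator of Bernstein et al. (2019).

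**Learning in changing markets.** Besbes et al. (2015) analyze restarts under a variation budget. Auer et al. (2019) and Wei and Luo (2021) explore on several time scales, an idea that we use too. Foussoul et al. (2023) bring that approach to MNL choice. From Clemente et al. we take the risk-profile viewpoint and the distinction between steady and sentinel offers. They measure drift by summed Kullback–Leibler divergences, whereas we use path length. We do not rely on their theorems.

**Long-term memory.** Bousquet and Warmuth (2002) show that, under full information, returning to a previously used expert is cheaper than switching to a new one. Zheng et al. (2019) obtain long-term memory guarantees for bandits with sparse losses. Gafni et al. (2026) study the reuse of observations when parameters recur.

The closest work is Azizi et al. (2022), who introduce our benchmark for $K=1$. They use an enlarged set of arms, selected by the online submodular maximization method of Streeter and Golovin (2008). Their sharper bounds require known change times and identifiable optimal arms. We also enlarge the working set, but we populate it by a different mechanism. Our sampling weights are inspired by the mixing of past posteriors and by Clarkson's (1995) reweighting of violated constraints.

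## 3 Problem formulation

**Model primitives.** Product $i\in[N]$ has a known margin $w_i\in[0,1]$. Customer $t\in[T]$ has attraction parameters $a_i^t/K$, where $a^t\in[0,B]^N$ and $1\le B\le K\le N$. The bound $B$ is known. The sequence $\mathbf a=(a^t)$ is unknown and fixed in advance.

Write $a(S)=\sum_{i\in S}a_i$. When offered a set $S$ with $|S|\le K$, customer $t$ buys $i\in S$ with probability $a_i^t/(K+a^t(S))$ and otherwise buys nothing. Customers have independent random utilities, and the retailer observes each choice.

**Single-sale assortment planning.** The expected revenue of an assortment $S$, and the value of a set of products $P$, are

$$r(S,a)=\frac{\sum_{i\in S}w_ia_i}{K+a(S)},\qquad f(P,a)=\max_{S\subseteq P,\ |S|\le K}r(S,a).$$

**Retailer's risk profile.** We consider three classes of dynamics.

- $\mathcal F(L,\eta)$ contains the sequences for which $[T]$ splits into at most $L$ intervals, with $\|a^t-a^s\|_\infty\le\eta$ whenever $s$ and $t$ share an interval.
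- $\mathcal F_L=\mathcal F(L,0)$ describes abrupt changes.
- $\mathcal F^V$ describes drift. It contains the sequences with $\sum_{t<T}\|a^{t+1}-a^t\|_\infty\le V$.

The risk profile also specifies a core size $m$ with $K\le m\le N$.

**Planning with memory.** A policy $\pi$ chooses each assortment $S^t$, possibly at random, from past observations. Its regret is

$$\mathcal R^\pi_m(\mathbf a)=\max_{|\mathcal C|\le m}\sum_{t\le T}f(\mathcal C,a^t)-\mathbb E\sum_{t\le T}r(S^t,a^t).$$

We write $\mathcal R_m^*(\mathcal F)=\inf_\pi\sup_{\mathbf a\in\mathcal F}\mathcal R_m^\pi(\mathbf a)$. On $\mathcal F_L$ the benchmark needs at most $KL$ products, so assuming $m\le KL$ loses nothing there.

## 4 The value of remembering

### 4.1 Two unavoidable costs

The retailer must follow the market within the core, and it must discover the core. The first task costs $\sqrt{mLT}$. The second costs $\sqrt{mNT/K}$, because the core can be revealed in $m/K$ installments.

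**Theorem 1.** *Let $4K\le m\le N$ and $w_i=1$ for all $i$.*

*(i) If $m\le KL$ and $L\le T$, then*
$$\mathcal R_m^*(\mathcal F_L)\ge\tfrac1{128}\min\Big\{T,\ \sqrt{mT(L+N/K)}\Big\}.$$

*(ii) If $V\ge(m/K)^{3/2}\sqrt{N/T}$, then*
$$\mathcal R_m^*(\mathcal F^V)\ge\tfrac1{256}\min\Big\{T,\ (mV)^{1/3}T^{2/3}+\sqrt{mNT/K}\Big\}.$$

*Both bounds hold with $B=1$, on sequences for which some core contains an optimal assortment for every customer.*

A policy that forgets everything pays for discovery at each restart.

**Proposition 1.** *Let $N\ge4K$, $w_i=1$ for all $i$, and $h\le T$. Suppose a policy discards all its data at the start of each of $h$ consecutive blocks of $\lfloor T/h\rfloor$ customers. Then on some static instance its regret is at least $\frac1{64}\min\{T,\sqrt{NhT}\}$, already for $m=K$.*

### 4.2 From restarts to a shortlist with memory

The policy keeps a *shortlist* $P$ and tracks the best assortment within it. Randomly drawn *challengers* compete for shelf slots. A successful challenger enters the shortlist and receives a *credit*, which makes it more likely to be drawn again. The shortlist is emptied when it overflows, but the credits survive.

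**Parameters.** The inputs are $m$ and a tolerance $\eta\in[1/T,1]$. Let $C_0$ be a sufficiently large absolute constant, and set

$$\Lambda=C_0B\log(2NT),\qquad \rho=\Lambda^5m,\qquad J=\lceil\log_2(B/\eta)\rceil .$$

For each scale $j=0,\dots,J$, set

$$\varepsilon_j=2^{J-j}\eta,\qquad \Delta_j=2^j\big\lceil\Lambda^4\rho/(\eta\varepsilon_0)\big\rceil .$$

Then $B\le\varepsilon_0<2B$ and $\varepsilon_J=\eta$. The product $H:=\varepsilon_j\Delta_j$ does not depend on $j$, and

$$\Lambda^4\rho/\eta\le H\le2\Lambda^4\rho/\eta.\tag{1}$$

**Streams and blocks.** Customers are grouped into *rounds* of $J+2$. In each round, one customer belongs to the *steady stream* and one to each *sentinel stream* $k=0,\dots,J$. Leftover customers at the end receive the empty assortment. For each $j$, the rounds are divided into consecutive *$j$-blocks* of $\Delta_j$ rounds. These partitions are nested and deterministic.

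**Bids.** Each stream keeps its own statistics. Fix a stream, a product $i$ and a round. Let $n_j$ count the earlier rounds of the current $j$-block in which this stream offered $i$. Among those offers, let $X_j$ count purchases of $i$ and let $Y_j$ count no-purchases. With $\omega(n)=\sqrt{\Lambda^3K/n}$ and $\omega(0)=\infty$, define

$$U_j=\min\{B,\ KX_j/Y_j+\omega(n_j)+\eta\},$$

with $U_j=B$ if $Y_j=0$. In sentinel stream $k$, the *bid* of $i$ at threshold $\theta\in[0,1]$ and its *optimism* are

$$b_i(\theta)=\max_{j\le k}\Big\{(w_i-\theta)^+\min_{l\le j}U_l-4\varepsilon_j\Big\},\qquad o_i=\sum_{j\le k}\min\big\{B,\ (2\omega(n_j)-\varepsilon_j)^+\big\}.$$

The steady stream uses the same formulas with $k=J$. The maximum over $j$ forces neglected products to be tested again. The minimum over $l$ lets recent data overrule old data.

For numbers $(x_i)_{i\in P}$, let $\operatorname{top}_P(x)=\max_{S\subseteq P,\,|S|\le K}\sum_{i\in S}x_i$.

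> **Algorithm 1** Shortlist strategy $\pi(m,\eta)$
>
> **Initialize:** $P=\emptyset$, and $q_i^k=1$ for every product $i$ and sentinel stream $k$.
>
> **In each round $t$:**
>
> 1. *(Draw.)* For each $k$ whose block starts now, draw a new set $Q^k$. Include each product $i$ independently with probability $\rho q_i^k/(3N+\rho q_i^k)$.
> 2. *(Steady offer.)* Using steady bids, solve $K\theta_t=\operatorname{top}_P(b(\theta_t))$. Offer the set $S_t$ of up to $K$ products in $P$ with the largest positive bids at $\theta_t$. Record $O_t=\frac1K\sum_{i\in S_t}o_i$.
> 3. *(Sentinel offers.)* In stream $k$, the members of $S_t$ keep their steady bids. The challengers, namely the members of $Q^k\setminus P$, submit their stream-$k$ bids at $\theta_t$. Offer the set $S_t^k$ of up to $K$ largest positive bidders. Record the set $A_t^k$ of challengers offered, and $O_t^k=\frac1K\sum_{i\in A_t^k}o_i$.
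> 4. *(Admission.)* For each $k$ whose block ends now, let $\tau$ minimize $O_\tau+O_\tau^k$ over that block, and let $A=A_\tau^k$. Add $A$ to $P$, and for every product $i$ set
> $$q_i^k\leftarrow1+(q_i^k-1)\Big(1-\frac{|A|}{2N}\Big)+\mathbf 1\{i\in A\}.$$
> 5. *(Reset.)* If $|P|>\rho$, set $P=\emptyset$.

The equation in step 2 has a unique root in $[0,1]$, because its right side is continuous, nonnegative, nonincreasing and zero at $\theta=1$. Ties are broken by a fixed rule.

Credits decay with new admissions, not with the passage of time. A long quiet season therefore does not erase the previous one.

### 4.3 The cost of tracking an unknown core

**Theorem 2.** *Let $K\le m\le N$, $\eta\in[1/T,1]$ and $\pi=\pi(m,\eta)$. For every $L$ and every $\mathbf a\in\mathcal F(L,\eta)$,*

$$\mathcal R_m^\pi(\mathbf a)\le\Lambda^3\eta T+\Lambda^{13}\,\frac{m(L+N/K)}{\eta}.$$

**Corollary 1.** *For all margins and all $K\le m\le N$,*

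$$\mathcal R_m^*(\mathcal F_L)\le2\Lambda^8\sqrt{mT(L+N/K)},\qquad \mathcal R_m^*(\mathcal F^V)\le4\Lambda^8\Big((mV)^{1/3}T^{2/3}+\sqrt{mNT/K}\Big).$$

For bounded $B$, Theorem 1 and Corollary 1 determine both minimax rates up to logarithmic factors, in the ranges stated in Theorem 1.

The proof follows the potential $\sum_{i\in\mathcal C}\log q_i^k$, summed over sentinel streams. Suppose the shortlist is worse than the core. Then, at a suitable scale, each block either improves the shortlist or earns credit for the missing core products in expectation. A product is drawn roughly in proportion to its weight $q_i^k$, while a credit raises its logarithm by about $1/q_i^k$. Rarely drawn products therefore contribute as much as frequently drawn ones.

Admissions also dilute the potential. However, each admission certifies an improvement of the shortlist, up to errors that we control. An improvement below the benchmark is charged to a small fraction of past regret. An improvement above the benchmark is paid for by future excess revenue. This is why the core need not contain the optimal assortments.

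### 4.4 Beyond logit preferences

**Corollary 2.** *Consider a stochastic bandit with $N$ arms and rewards in $[0,1]$. Suppose the means $\mu_i^t$ are fixed in advance and are constant on each of at most $L$ unknown intervals. Given $m\le N$ and $L$, there is a policy whose expected reward is at least*

$$\max_{|\mathcal C|\le m}\sum_{t\le T}\max_{i\in\mathcal C}\mu_i^t-\tilde{\mathcal O}\Big(\sqrt{mT(L+N)}\Big).$$

*The rate is optimal up to logarithmic factors when $4\le m\le\min\{N,L\}$ and $m(L+N)\le T$.*

Treating each feasible assortment as an arm gives a guarantee for arbitrary choice models with $L$ stationary intervals. If $\mathcal S$ is the family of feasible assortments, the regret against a clairvoyant who uses $m$ distinct assortments is $\tilde{\mathcal O}(\sqrt{mT(L+|\mathcal S|)})$.

## 5 Concluding remarks

Demand estimates and the identities of useful products should be forgotten on different schedules. When they are, the catalog enters the regret only through a discovery cost that does not grow with the number of changes.

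The results have limits. The powers of $\Lambda$ are large and have not been optimized, so the guarantees concern rates rather than practical constants. The policy needs $m$ and a tolerance derived from the risk profile. The proof requires preferences that do not react to the offers. We also leave open the exact dependence on $K$ when $B$ grows with $K$.

## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). "MNL-bandit: A dynamic learning approach to assortment selection". *Operations Research* 67.5.

Auer, P., Gajane, P., and Ortner, R. (2019). "Adaptively tracking the best bandit arm with an unknown number of distribution changes". *Conference on Learning Theory*.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). "Non-stationary bandits and meta-learning with a small set of optimal arms". arXiv:2202.13001.

Bernstein, F., Modaresi, S., and Sauré, D. (2019). "A dynamic clustering approach to data-driven assortment personalization". *Management Science* 65.5.

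Besbes, O., Gur, Y., and Zeevi, A. (2015). "Non-stationary stochastic optimization". *Operations Research* 63.5.

Bousquet, O. and Warmuth, M. K. (2002). "Tracking a small set of experts by mixing past posteriors". *Journal of Machine Learning Research* 3.

Chen, X. and Wang, Y. (2018). "A note on a tight lower bound for capacitated MNL-bandit assortment selection models". *Operations Research Letters* 46.5.

Clarkson, K. L. (1995). "Las Vegas algorithms for linear and integer programming when the dimension is small". *Journal of the ACM* 42.2.

Clemente, E. C., Prokopyev, O. A., and Sauré, D. "Saving Kermit: Dynamic assortment planning in a boiling market". Working paper.

Foussoul, A., Goyal, V., and Gupta, V. (2023). "MNL-bandit in non-stationary environments". arXiv:2303.02504.

Freedman, D. A. (1975). "On tail probabilities for martingales". *Annals of Probability* 3.1.

Gafni, T., Iyengar, G., and Zeevi, A. (2026). "Data reuse in non-stationary learning". arXiv:2610.10340.

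Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. B. (2010). "Dynamic assortment optimization with a multinomial logit choice model and capacity constraint". *Operations Research* 58.6.

Streeter, M. and Golovin, D. (2008). "An online algorithm for maximizing submodular functions". *Advances in Neural Information Processing Systems*.

Wei, C.-Y. and Luo, H. (2021). "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach". *Conference on Learning Theory*.

Zheng, K., Luo, H., Diakonikolas, I., and Wang, L. (2019). "Equipping experts/bandits with long-term memory". *Advances in Neural Information Processing Systems*.

# Electronic Companion: technical proofs

## E.C.1 Proofs for Section 4.1

All margins equal one in this section. Fix a pool of $M\ge4K$ products. For a subset $I$ of the pool, let $a^I$ equal $(1+\varepsilon)/2$ on $I$, equal $1/2$ on the rest of the pool, and equal $0$ elsewhere.

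**Lemma 1** (after Chen and Wang 2018). *Let $I$ be a uniformly random $K$-subset of the pool, and let $\varepsilon\le\min\{1,\sqrt{M/n}\}$. Over $n$ customers with preferences $a^I$, every policy loses at least $\varepsilon n/32$ in expectation relative to offering $I$.*

*Proof.* Let $N_i$ count the offers of product $i$. The function $y\mapsto y/(K+y)$ has slope at least $1/(4K)$ on $[0,K]$. The loss is therefore at least $\frac{\varepsilon}{8K}\sum_{i\in I}(n-N_i)$.

Fix a $(K-1)$-subset $I'$ and a product $i\notin I'$ in the pool. The choice distributions under $a^{I'}$ and $a^{I'\cup\{i\}}$ coincide unless $i$ is offered. In that case, let $p\le1/(2K)$ be its purchase probability under $a^{I'}$. The Kullback–Leibler divergence is

$$\log(1+p\varepsilon)-p\log(1+\varepsilon)\le\varepsilon^2/(4K).$$

The chain rule and Pinsker's inequality give

$$\mathbb E_{I'\cup\{i\}}N_i\le\mathbb E_{I'}N_i+n\sqrt{\varepsilon^2\,\mathbb E_{I'}N_i/(8K)}.$$

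The average of $\mathbb E_{I'}N_i$ over $i\notin I'$ is at most $nK/(M-K+1)\le4nK/(3M)\le n/3$. By Jensen's inequality, the left side averages at most $n/3+n/\sqrt6\le3n/4$ over the pairs $(I',i)$. ∎

**Proof of Theorem 1.** For $h\le T$, use $h$ blocks of $\lfloor T/h\rfloor\ge T/(2h)$ customers, and set $\varepsilon=\min\{1,\sqrt{Mh/T}\}$. Draw $I$ independently for each block. Leftover customers keep the last preference vector.

Earlier data are independent of the current $I$, so Lemma 1 applies in every block. The expected loss is at least

$$\tfrac1{64}\min\{T,\sqrt{MhT}\}.\tag{2}$$

The path length is at most $h^{3/2}\sqrt{M/T}$, and the optimal assortments use at most $\min\{M,hK\}$ products.

For (i), take $(M,h)=(m,L)$ and $(M,h)=(N,\lfloor m/K\rfloor)$. Both choices are admissible. The larger of the two values of $Mh$ is at least $m(L+N/K)/3$.

For (ii), take $(M,h)=(m,\lfloor(V^2T/m)^{1/3}\rfloor)$ and $(M,h)=(N,\lfloor m/K\rfloor)$, capping $h$ at $T$. The assumption on $V$ ensures that $h\ge1$ and that both path lengths are at most $V$. The larger of the two bounds (2) proves the claim. ∎

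**Proof of Proposition 1.** Take $M=N$ and the same $\varepsilon$, but draw a single $I$ for the whole horizon. The policy enters each block without data, so Lemma 1 again yields (2). ∎

## E.C.2 Proof of Theorem 2

### E.C.2.1 Preliminaries

Let $\ell=1+\log K$. Since $J\le\log_2(2NT)$, we can choose $C_0$ so that $\Lambda$ exceeds each of $B(J+2)$, $B\ell$ and $\log(3NT)$ by any required absolute factor. We use this throughout.

**Scores.** The definition of revenue gives

$$\sum_{i\in S}a_i(w_i-\theta)-K\theta=(K+a(S))\,(r(S,a)-\theta),\qquad K\le K+a(S)\le2BK.\tag{3}$$

Taking $\theta=r(S,a')$ shows that $|r(S,a)-r(S,a')|\le\|a-a'\|_\infty$.

Define the *score* $u_i(\theta)=a_i(w_i-\theta)^+$. Applying (3) to the maximizing sets, we obtain for $0\le\theta\le f(P,a)$

$$K\,(f(P,a)-\theta)\le\operatorname{top}_P(u(\theta))-K\theta\le2BK\,(f(P,a)-\theta).\tag{4}$$

**Regimes.** From now on, $t$ indexes the $T'=\lfloor T/(J+2)\rfloor$ rounds. The rounds that lie entirely within one of the $L$ intervals form a *regime*. Each round that meets several intervals forms a regime by itself. There are at most $2L$ regimes.

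Let $\bar a^t$ be the preference vector of the first customer in the regime of round $t$. We evaluate all revenues, values and scores at $\bar a^t$, and drop it from the notation. This substitution, together with ignoring leftover customers, changes the regret by at most

$$2\eta T+2(J+2)L.\tag{5}$$

Call scale $j$ *clean* at $t$ if at least $\Delta_j$ earlier rounds belong to the regime of $t$. The current $j$-block then started within this regime. Let $e_t=\varepsilon_j$ for the largest clean $j$, and let $e_t=\varepsilon_0$ if no scale is clean. Thus $e_t\ge\eta$, and $e_t$ is nonincreasing within a regime. Rounds with $e_t>\eta$ contribute at most $(J+1)H$ to $\sum_te_t$ in each regime. Hence

$$\sum_te_t\le Z:=\eta T'+\Lambda LH.\tag{6}$$

**Gaps.** Fix a core $\mathcal C$ with $|\mathcal C|\le m$. Let $P_t$ be the shortlist during round $t$, and define

$$g_t=f(\mathcal C)-f(P_t),\qquad \Gamma^+=\sum_t\max\{g_t,0\},\qquad\Gamma^-=\sum_t\max\{-g_t,0\},\qquad\Gamma=\Gamma^++\Gamma^-.$$

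Let $\mathsf{adm}$ be the sum of $|A|$ over all admissions, and let $\mathsf{res}$ be the number of resets. Then $\mathsf{res}\le\mathsf{adm}/\rho$.

Cutting the regimes at the resets produces at most $2L+\mathsf{res}$ *pieces*. Within a piece the shortlist only grows, so $g_t$ is nonincreasing.

**Weights.** The update in step 4 preserves $q_i^k\ge1$ and $\sum_i(q_i^k-1)\le2N$. It also gives

$$q_i^{k,\mathrm{new}}\ge\Big(1-\frac{|A|}{2N}\Big)\big(q_i^k+\mathbf 1\{i\in A\}\big).$$

So an admission raises $\sum_{i\in\mathcal C}\log q_i^k$ by at least $\sum_{i\in A\cap\mathcal C}1/(2q_i^k)-m|A|/N$. This potential starts at zero and never exceeds $m\log(3N)$. Summing over all streams, with weights taken before each update, we get

$$\sum_{\text{admissions}}\ \sum_{i\in A\cap\mathcal C}\frac1{q_i^k}\le2(J+1)\,m\log(3N)+\frac{2m}{N}\,\mathsf{adm}.\tag{7}$$

### E.C.2.2 Bids, revenue and admissions

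**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/(NT)$ on which every set $Q^k$ has at most $2\rho$ members and every bid satisfies, for all $\theta\in[0,1]$,*

$$u_i(\theta)-5\max\{e_t,\varepsilon_k\}\le b_i(\theta)\le u_i(\theta)+o_i+3e_t-\varepsilon_k.\tag{8}$$

*For steady bids, $k=J$ and $\max\{e_t,\varepsilon_J\}=e_t$.*

*Proof.* Each draw has expected size at most $\rho$. By Chernoff's bound, its size exceeds $2\rho$ with probability at most $e^{-\rho/3}$.

**Step 1 (Concentration).** Let $x=6\log(2NT)$. Fix a stream, a product $i$, a starting round and a number $n\ge16Kx$. Consider the first $n$ offers of $i$ from that round on. Let $X$ and $Y$ count purchases of $i$ and no-purchases among them.

For such an offer, let $a_i$ denote the customer's true parameter. The variable

$$K\,\mathbf 1\{i\text{ is bought}\}-a_i\,\mathbf 1\{\text{nothing is bought}\}$$

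has conditional mean zero, whatever else is offered. It is bounded by $K$ in absolute value and has conditional variance at most $2KB$.

We use Freedman's (1975) inequality. If martingale differences are bounded by $c$ and have total conditional variance at most $v$, then their sum exceeds $\sqrt{2vx}+2cx/3$ in absolute value with probability at most $2e^{-x}$. Here this threshold is at most $3\sqrt{KBnx}$.

Each offer yields a no-purchase with conditional probability at least $1/(2B)$. Hence $Y\ge n/(4B)$ except with probability $e^{-n/(16B)}\le e^{-x}$.

Let $\mathcal E$ be the event that all these bounds hold, including those on the draws. A union bound over at most $(J+2)NT^2$ choices and $(J+1)T$ draws gives the stated probability.

**Step 2 (Confidence bounds).** Work on $\mathcal E$, and let $j$ be clean. If $n_j\ge16Kx$, then

$$|KX_j/Y_j-\bar a_i|\le\eta+12\sqrt{B^3Kx/n_j}\le\eta+\omega(n_j).$$

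Otherwise $\omega(n_j)\ge B$ and $U_j=B$. In both cases, using $\eta\le\varepsilon_j$,

$$\bar a_i\le U_j\le\bar a_i+3\varepsilon_j+\min\{B,(2\omega(n_j)-\varepsilon_j)^+\}.$$

**Step 3 (Bids).** If no scale is clean, then $e_t\ge B$ and (8) is immediate. Otherwise let $j^*$ be the largest clean scale.

The term $j=\min\{k,j^*\}$ in the definition of the bid gives the lower bound. For the upper bound, a term with $j\le j^*$ is at most $u_i(\theta)+o_i-\varepsilon_j$. A term with $j>j^*$ has $\min_{l\le j}U_l\le U_{j^*}$, so it is at most $u_i(\theta)+o_i+3e_t-4\varepsilon_j$. Finally, $\varepsilon_j\ge\varepsilon_k$. ∎

Let $\Sigma_t^k$ be the total bid of $S_t^k$. Since $S_t$ is available in stream $k$, we have $\Sigma_t^k\ge K\theta_t$. Define the *surplus*

$$\sigma_t^k=\frac{\Sigma_t^k-K\theta_t+|A_t^k|\,\varepsilon_k}{K}\ge0.$$

**Lemma 3.** *On $\mathcal E$,*

$$f(P_t)-5e_t\le\theta_t\le r(S_t)+3e_t+O_t\le f(P_t)+3e_t+O_t,\tag{9}$$

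$$r(S_t^k)\ge f(P_t)+\frac{\sigma_t^k}{2B}-8e_t-O_t-O_t^k.\tag{10}$$

*Proof.* Let $S$ attain $f(P_t)$. By (8),

$$K\theta_t\ge\sum_{i\in S}b_i(\theta_t)\ge\sum_{i\in S}\bar a_i(w_i-\theta_t)-5Ke_t.$$

Identity (3) now gives the first inequality in (9).

Every offered product has a positive bid, so its margin exceeds $\theta_t$. Summing the upper bound in (8) over $S_t^k$ gives

$$\sum_{i\in S_t^k}\bar a_i(w_i-\theta_t)-K\theta_t\ge K\sigma_t^k-K(3e_t+O_t+O_t^k).$$

By (3), $r(S_t^k)\ge\theta_t+\sigma_t^k/(2B)-3e_t-O_t-O_t^k$, which yields (10). The same argument for $S_t$ completes (9). ∎

**Lemma 4.** *On $\mathcal E$, the average of $O_t^k$ over any complete $k$-block is at most $\eta$. Moreover,*

$$\sum_tO_t^k\le Z,\qquad\sum_tO_t\le Z+H\,\mathsf{res}.$$

*Proof.* Each offer increases the counter $n_j$. In one stream and one $j$-block, the scale-$j$ optimism of one product therefore sums to at most

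$$B+\sum_{1\le n\le4\Lambda^3K/\varepsilon_j^2}2\omega(n)\le10\Lambda^3K/\varepsilon_j.$$

A complete $k$-block has at most $2\rho$ challengers and contains $\Delta_k/\Delta_j$ blocks of each scale $j\le k$. By (1), its total $\sum_tO_t^k$ is at most $20(J+1)\Lambda^3\rho\Delta_k/H\le\eta\Delta_k$.

Over the horizon there are at most $T'/\Delta_j+1$ blocks of scale $j$. Since $\sum_j1/\varepsilon_j\le2/\eta$, the same count gives $\sum_tO_t^k\le\eta T'+H$.

In the steady stream, a $j$-block involves at most $\rho$ distinct products, plus $\rho$ for each reset within it. Hence $\sum_tO_t\le\eta T'+(1+\mathsf{res})H$. ∎

**Lemma 5.** *On $\mathcal E$,*

$$\mathsf{adm}\le\frac{2\Lambda K}{H}(\Gamma+Z),\qquad H\,\mathsf{res}\le2\Lambda^{-4}(\Gamma+Z).$$

*Proof.* Call a $k$-block *interior* if it and its two neighbors are complete and lie in one piece. At most $3(2L+\mathsf{res})$ complete $k$-blocks are not interior, and each admits at most $K$ products.

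Consider an interior block with first round $s$, and let $s'$ be the first round of the next block. Let $\bar O$ be the average of $O_t$ over the block. By Lemma 4 and the choice of $\tau$,

$$O_\tau+O_\tau^k\le\bar O+\eta\le\bar O+e_s.$$

Also $P_s\subseteq P_\tau$ and $S_\tau^k\subseteq P_{s'}$. Inequality (10) therefore gives

$$\frac{|A|\,\varepsilon_k}{2BK}\le g_s-g_{s'}+9e_s+\bar O.$$

By monotonicity within the piece, $g_s+9e_s$ is at most the average of $\max\{g_t,0\}+9e_t$ over the previous block. Likewise, $-g_{s'}$ is at most the average of $\max\{-g_t,0\}$ over the next block. Summing over blocks and streams, and using $\varepsilon_k\Delta_k=H$,

$$\mathsf{adm}\le3K(J+1)(2L+\mathsf{res})+\frac{2BK(J+1)}{H}\Big(\Gamma+\sum_t(9e_t+O_t)\Big)\le\frac{\Lambda K}{H}(\Gamma+Z+H\,\mathsf{res}).$$

The last step uses (6) and Lemma 4. Since $\mathsf{res}\le\mathsf{adm}/\rho$ and $\rho\ge\Lambda^5K$, both claims follow. ∎

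### E.C.2.3 Progress or credit

Scan each piece from left to right. A *stage* opens at the first unassigned round $s$ with $g_s>\Lambda e_s$. It consists of $s$ and the following rounds of the piece that satisfy $g_t>(1-1/\Lambda)g_s$.

Rounds outside all stages have $g_t\le\Lambda e_t$. The opening gaps lie in $(\eta,1]$ and decrease geometrically, so each piece contains at most $1+\Lambda\log(1/\eta)\le\Lambda^2$ stages.

**The scale of a stage.** Fix a stage opening at $s$, and write

$$g=g_s,\qquad\kappa=g/\Lambda,\qquad\theta^0=f(P_s),\qquad u_i=u_i(\theta^0).$$

Throughout the stage, $\eta\le e_t<\kappa$ and $\theta^0\le f(P_t)<\theta^0+\kappa$.

Let $y_1\le\dots\le y_K$ be the $K$ largest scores in $P_s$. Let $x_1\ge\dots\ge x_K$ be the $K$ largest scores in $\mathcal C\setminus P_s$. Both lists are padded with zeros if necessary. By (4), $\sum_hy_h=K\theta^0$ and

$$\sum_h(x_h-y_h)^+\ge\operatorname{top}_{\mathcal C}(u)-K\theta^0\ge Kg.$$

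Since $\sum_{h\le K}1/h\le\ell$, some $d\le K$ satisfies

$$\delta:=x_d-y_d\ge\frac{Kg}{\ell d}.\tag{11}$$

We have $50\eta\le\delta\le B$, so there is a scale $k$ with $\delta/100<\varepsilon_k\le\delta/50$. This is the *scale of the stage*. By (11),

$$g\Delta_k\le100\,\ell H\,d/K.\tag{12}$$

Set $\zeta=11B\kappa$. Then (11) also gives

$$K\zeta\le d\delta/100,\qquad\zeta\le\delta/100.\tag{13}$$

Let $D$ be the $d$ products of $\mathcal C\setminus P_s$ with the largest scores. Define the set of *strong* products

$$G=\{i\notin P_s:\ u_i\ge y_d+\delta/2\}\supseteq D.$$

A complete $k$-block is *regular* if it lies within the stage and $O_t$ averages at most $\kappa$ over it. For such a block, let $Q$ be its draw, and let $P^+$ be the shortlist during its last round.

**Lemma 6.** *In a regular block, $|G\cap P^+|\le d/10$. On $\mathcal E$, the following also hold.*

*(a) If $|G\cap Q|\ge d/2$, then the stage ends with this block.*

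*(b) If $i\in(D\cap Q)\setminus P^+$ and $|(G\cap Q)\setminus\{i\}|<d/2$, then $i$ is admitted at the end of this block.*

*Proof.* Suppose $P^+$ contains $h\le d$ strong products. Substituting them for the $h$ smallest entries of $y$ gives $\operatorname{top}_{P^+}(u)\ge K\theta^0+h\delta/2$. By (4), $h\delta/2\le2BK\kappa$, and (13) gives $h\le d/10$. In particular, $h=d$ is impossible. This proves the first claim.

**Step 1 (Bids in the selected round).** Work on $\mathcal E$, in the round $\tau$ selected for admission. We have $O_\tau+O_\tau^k\le2\kappa$, so (9) gives $|\theta_\tau-\theta^0|\le6\kappa$. Scores are $B$-Lipschitz in $\theta$. By (8), every steady bid is therefore at least $u_i-\zeta$, and every challenger's bid satisfies

$$u_i-\zeta-\delta/10\le b_i(\theta_\tau)\le u_i+\zeta+o_i.\tag{14}$$

Moreover, $\sum_{i\in A_\tau^k}o_i\le2K\kappa\le d\delta/100$. Hence at most $d/10$ offered challengers have $o_i>\delta/10$.

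**Step 2 (Cheap slots).** Let $v_1\le\dots\le v_K$ be the bids of $S_\tau$, padded with zeros for empty slots. Since $P_s\subseteq P_\tau$, we have $v_h\ge y_h-\zeta$ for every $h$. Also,

$$\sum_h(v_h-y_h+\zeta)=K(\theta_\tau-\theta^0)+K\zeta\le d\delta/50.$$

All terms are nonnegative, so at most $d/5$ indices $h\le d$ have $v_h>y_d+\delta/10$. Thus at least $4d/5$ slots are *cheap*, meaning that $v_h\le y_d+\delta/10$.

**Step 3 (Proof of (a)).** At least $2d/5$ strong products belong to $Q\setminus P^+$, and are therefore challengers in round $\tau$. By (14), each bids at least $y_d+3\delta/10$.

Placing $\lceil2d/5\rceil$ of them in cheap slots raises the total bid by at least $2d\delta/25$. Hence $\sigma_\tau^k\ge2g/(25\ell)$ by (11), and (10) yields

$$r(S_\tau^k)\ge\theta^0+\frac{g}{25B\ell}-10\kappa\ge\theta^0+\kappa.$$

Unless the piece ends with this block, the next shortlist contains $S_\tau^k$. In either case, the stage ends.

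**Step 4 (Proof of (b)).** By (14), product $i$ bids more than $y_d+4\delta/5$. Suppose it is not offered in round $\tau$. Then $K$ products are offered, and all of them bid more than $y_d+4\delta/5$.

None of them is the steady occupant of a cheap slot, so at least $4d/5$ of them are challengers. By (14), each of these challengers is strong or has optimism above $\delta/10$. Fewer than $d/2$ are of the first kind, and at most $d/10$ are of the second. This is a contradiction. ∎

Write $\mathbb E_0[X]=\mathbb E[X\mathbf 1_{\mathcal E}]$.

**Lemma 7.** *We have*

$$\mathbb E_0\Gamma^+\le1+\mathbb E_0\Big[\Lambda\sum_t(e_t+O_t)+\Lambda^3H(2L+\mathsf{res})+\frac{\Lambda Hm}{K\rho}\big(\Lambda^2N+\mathsf{adm}\big)\Big].$$

*Proof.* **Step 1 (Classifying rounds).** Rounds outside stages contribute at most $\Lambda\sum_te_t$. Cover each stage by the blocks of its own scale, and work on $\mathcal E$.

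- A complete block that lies within the stage but is not regular contributes at most $g\Delta_k\le\Lambda\sum_{t\in\text{block}}O_t$.
- At most two blocks per stage are incomplete or extend outside it. By Lemma 6(a), at most one regular block per stage has $|G\cap Q|\ge d/2$. By (12), these three blocks contribute at most $300\ell H\le\Lambda H$. There are at most $\Lambda^2(2L+\mathsf{res})$ stages.

The remaining contribution is at most

$$\Xi=\sum_{\text{regular blocks}}g\Delta_k\,\mathbf 1\{|G\cap Q|<d/2\}.$$

**Step 2 (Independence).** Fix a $k$-block. Let $\mathcal G$ be generated by everything before the block, together with everything in the other streams through its last round of sales.

Stream $k$ affects the other streams only through its admission, which comes after that round. Preferences are fixed in advance. Thus, conditionally on $\mathcal G$, the draw $Q$ retains its product distribution.

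Whether the block is a regular block of a stage of scale $k$ is $\mathcal G$-measurable. So are $g$, $d$, $D$, $G$, $P^+$ and the weights $q^k$.

**Step 3 (Expected credit).** For a regular block, define

$$W=\sum_{i\in D\setminus P^+}\frac1{q_i^k}\,\mathbf 1\{i\in Q\}\,\mathbf 1\{|(G\cap Q)\setminus\{i\}|<d/2\}.$$

The sampling rule gives $\mathbb P(i\in Q\mid\mathcal G)/q_i^k=\frac{\rho}{3N}\,\mathbb P(i\notin Q\mid\mathcal G)$. By independence across products,

$$\mathbb E[W\mid\mathcal G]=\frac{\rho}{3N}\,\mathbb E\Big[\,|D\setminus(P^+\cup Q)|\ \mathbf 1\{|G\cap Q|<d/2\}\ \Big|\ \mathcal G\Big]\ge\frac{\rho d}{8N}\,\mathbb P\big(|G\cap Q|<d/2\mid\mathcal G\big).$$

The inequality holds because $D\subseteq G$ and $|G\cap P^+|\le d/10$. On the indicated event, at least $2d/5$ members of $D$ therefore lie outside $P^+\cup Q$. Combining this with (12),

$$\mathbb E\,\Xi\le\frac{800\,\ell HN}{K\rho}\ \mathbb E\sum_{\text{regular blocks}}W.\tag{15}$$

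**Step 4 (Total credit).** On $\mathcal E$, Lemma 6(b) shows that $\sum W$ is at most the left side of (7).

Off $\mathcal E$, we use $W\le K$, $H\le2B\Delta_k$ and the disjointness of regular blocks. They give $\frac{800\ell HN}{K\rho}\sum W\le NT$. The complement of $\mathcal E$ thus contributes at most $1$ to (15). Substituting (7) proves the lemma. ∎

### E.C.2.4 Synthesis

**Proof of Theorem 2.** Insert (6), Lemma 4 and $\rho=\Lambda^5m$ into Lemma 7. This gives

$$\mathbb E_0\Gamma^+\le1+(2\Lambda+2\Lambda^2)Z+\frac{HN}{K}+\mathbb E_0\Big[2\Lambda^3H\,\mathsf{res}+\frac{H}{\Lambda^4K}\,\mathsf{adm}\Big].$$

By Lemma 5, the bracket is at most $(4\Lambda^{-1}+2\Lambda^{-3})(\Gamma+Z)\le(\Gamma+Z)/4$ on $\mathcal E$. Hence

$$\mathbb E_0\big[\tfrac34\Gamma^+-\tfrac14\Gamma^-\big]\le1+3\Lambda^2Z+HN/K.\tag{16}$$

By Lemma 3, on $\mathcal E$ the stream-$k$ customer of round $t$ incurs regret at most $g_t+8e_t+O_t+O_t^k$ against $\mathcal C$. The steady customer satisfies the same bound without the last term. By (6) and Lemmas 4 and 5, the regret of any one stream is at most

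$$\Gamma^+-\Gamma^-+10Z+H\,\mathsf{res}\ \le\ \tfrac54\Gamma^+-\tfrac34\Gamma^-+11Z\ \le\ \tfrac53\big(\tfrac34\Gamma^+-\tfrac14\Gamma^-\big)+11Z.$$

Now sum over the $J+2$ streams and apply (16). Add the error (5), and add at most $1$ for the complement of $\mathcal E$. Since $(J+2)T'\le T$, the expected regret against $\mathcal C$ is at most

$$\Lambda^3\eta T+\tfrac12\Lambda^4H\,(L+N/K).$$

By (1), $H\le2\Lambda^9m/\eta$. The policy does not depend on $\mathcal C$, so the bound holds for the best core. ∎

## E.C.3 Proofs of the corollaries

**Proof of Corollary 1.** For $\mathcal F_L$, take $\eta=\Lambda^5\sqrt{m(L+N/K)/T}$.

For $\mathcal F^V$, take

$$\eta=\Lambda^5\max\Big\{(mV/T)^{1/3},\ \sqrt{mN/(KT)}\Big\}.$$

Start a new interval whenever the path length since the start of the current one exceeds $\eta$. This shows that $\mathcal F^V\subseteq\mathcal F(L,\eta)$ for some $L\le1+V/\eta$.

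In both cases $\eta\ge1/T$. If $\eta\le1$, apply Theorem 2. If $\eta>1$, the claimed bound exceeds the trivial bound $T$. ∎

**Proof of Corollary 2.** Run Algorithm 1 with $K=B=1$ and unit margins. When it offers product $i$, pull arm $i$ and report a purchase with probability equal to half the observed reward. When it offers nothing, pull any arm and report no purchase.

The feedback is that of an MNL model with $a_i^t=\mu_i^t/(2-\mu_i^t)\in[0,1]$, under which product $i$ has revenue $\mu_i^t/2$. The bandit regret is therefore at most twice the assortment regret, and Corollary 1 applies.

Conversely, the instances of Theorem 1(i) with $K=1$ are Bernoulli bandits. This gives the matching lower bound. ∎
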